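# Typical disagreement under quantized behaviours: a spectral law for grids and other heat-regular graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the opinion model of Ceragioli and Frasca, individuals react to the rounded opinions of their neighbours, and equilibria can be far from consensus. We ask how far from consensus the solutions stay when the initial opinions are independent, for instance Gaussian or uniform, with spread $K$. The graph is connected and undirected, with $N$ nodes, integer weights and bounded mean-square degree. Let $L$ be its Laplacian and let $T$ solve $NT^2=K^2\operatorname{tr}e^{-TL}$. With probability tending to one as $\operatorname{tr}e^{-TL}\to\infty$, the mean distance from consensus of every Krasovskii solution is $O(T+1)$ at all times after $T$. If the heat kernel satisfies a doubling condition and $1\ll T\ll K$, this order is exact: two groups, each containing a fixed fraction of the population, stay at least $2T$ apart forever. On large $\nu$-dimensional grids, the residual disagreement is therefore of order $K^{4/(\nu+4)}$. Under stronger uniformity and size assumptions, we also determine the order of the tail exponent of one opinion and of the range of all opinions. The main tool is deterministic: on these graphs, every profile whose Laplacian is at most $1/4$ in absolute value is almost frozen by the dynamics.

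## 1 Introduction

People often observe what others do without learning exactly what they think. Ceragioli and Frasca [1] isolated the effect of this limitation in the system

$$\dot x_i=\sum_j a_{ij}\,[q(x_j)-x_i],\qquad i\in\mathcal I=\{1,\dots,N\},\tag{1}$$

where $x_i\in\mathbb R$ is an opinion and $q(x_i)=\lfloor x_i+\frac12\rfloor$ is the corresponding behaviour. They bounded the asymptotic distance from consensus by a multiple of the inverse spectral gap. They also showed that the path has extended equilibria attaining this order, which is $N^2$.

These are worst-case statements. For quantization to explain persistent disagreement, substantial disagreement must also arise from initial opinions that were not designed to produce it. The evidence for this in [1] is numerical. This paper proves it for a large class of graphs and determines how much disagreement remains.

Let the initial opinions be independent with spread $K$, measured in quantization steps. Let $\lambda_1,\dots,\lambda_N$ be the Laplacian eigenvalues, and define $T>0$ by

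$$T^2=\frac{K^2}{N}\sum_{j=1}^N e^{-\lambda_jT}.\tag{2}$$

At time $T$, the fluctuations left by linear averaging become comparable with the rounding error that may have accumulated. We show that the order of magnitude of the disagreement does not change afterwards. All results concern connected undirected graphs with integer weights.

The *first* contribution is a pinning theorem valid on all such graphs (Theorem 2). A solution that starts from a profile $f$ with $\|Lf\|_\infty\le1/4$ never moves farther than $3+4d_{\max}\log N$, however far $f$ is from consensus. Here $d_{\max}$ is the largest degree. For bounded degrees and polynomial volume growth, the bound is a constant.

The *second* contribution is an upper bound $O(T+1)$ on the mean distance from consensus at all times after $T$ (Theorem 4). It holds on every graph of bounded mean-square degree, outside an event whose probability is exponentially small in $n=\sum_je^{-\lambda_jT}$.

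The *third* and main contribution is the matching lower bound (Theorem 5). It requires an averaged doubling condition on the heat kernel, and that $T$ and $K/T$ exceed a constant. Its failure probability is again exponentially small in $n$. On a path, the residual disagreement is of order $K^{4/5}$ for $1\ll K\ll N^{5/2}$. At the upper end of this range it meets the worst-case order $N^2$.

The *fourth* contribution concerns extreme opinions, for bounded degrees and under a uniform doubling condition (Theorem 7). On $\nu$-dimensional grids, in the ranges given in Section 6, an individual stays at distance $\ell$ from the mean with probability $\exp(-\Theta(\ell^{2+\nu/2}/K^2))$. The opinions eventually span an interval of length $\Theta((K^2\log N)^{2/(\nu+4)})$.

**Relations with the literature.** The closest works are [1] and its sequels on line graphs [2] and on limit cycles and Zeno solutions for binary actions [3]. For related models with discrete actions, conditions under which groups preserve their actions are studied in [4, 5]. We know of no earlier result on the size of the disagreement that (1) produces from random initial opinions.

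Several ideas come from other fields. The proof of Theorem 2 uses chip-firing, in particular the count of edges by last firing times from [6]. On lattices, integer-valued functions with a one-sided Laplacian bound are central to the scaling limit of the Abelian sandpile [7, 8]. The obstacle problem of Lemma 3 is that of the divisible sandpile [9]. Planting a bump that is hard to distinguish from noise is a classical device of nonparametric statistics [10]. The exponent $4/(\nu+4)$ is also that of the noise level in the optimal error for estimating a twice differentiable function [11].

**Outline of the paper.** Section 2 collects basic properties, and Section 3 proves the pinning theorem. Section 4 establishes the law (2), and Section 5 studies extreme opinions. Section 6 works out examples, and Section 7 concludes.

## 2 Fundamental properties of the dynamics

Throughout, $N\ge2$, the graph is connected, $a_{ii}=0$, and $a_{ij}=a_{ji}$ are nonnegative integers. The degrees are $d_i=\sum_ja_{ij}$. We write

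$$(\Delta f)_i=-(Lf)_i=\sum_ja_{ij}(f_j-f_i),\qquad \mathcal E(f)=f^\top Lf,\qquad \langle f\rangle=\frac1N\sum_if_i .$$

Inequalities and scalar functions act on vectors componentwise, and scalars are identified with constant vectors. The Euclidean norm is $\|\cdot\|$, and $\mathbf e_i$ is the $i$th basis vector.

The heat kernel $P_t=e^{-tL}$ has entries $p_t(i,j)$. It is symmetric, stochastic and positive semidefinite, and $p_t(i,i)$ is nonincreasing in $t$. Its normalized trace is $p(t)=\frac1N\sum_je^{-\lambda_jt}$. The spectral theorem gives

$$\mathcal E(P_tf)\le\mathcal E(f),\qquad \mathcal E(P_tf)\le\frac{\|P_{t/2}f\|^2}{et},\qquad \|P_tf-f\|^2\le t\,\mathcal E(f).\tag{3}$$

Moreover, $\mathcal E(f+g)\le2\mathcal E(f)+2\mathcal E(g)$, and composition with a 1-Lipschitz function does not increase $\mathcal E$.

Let $q_-(s)=-q(-s)$ be the left-continuous version of $q$. By a *solution* we mean a locally absolutely continuous $x:[0,\infty)\to\mathbb R^N$ such that, for almost every $t$ and all $i$,

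$$\sum_ja_{ij}q_-(x_j)-d_ix_i\le\dot x_i\le\sum_ja_{ij}q(x_j)-d_ix_i .$$

This class contains all Carathéodory and Krasovskii solutions of (1), which exist for all times but need not be unique [1]. If $x$ is a solution, so is $-x$.

**Lemma 1 (Linear approximation and integer barriers).** *Let $x$ be a solution.*

*(i) For all $t\ge0$, $\;|x(t)-P_tx(0)|\le\frac12\int_0^tP_sd\;\mathrm ds$, where $d$ is the vector of degrees.*

*(ii) Let $k\in\mathbb Z^N$ satisfy $\Delta k\le d/2$. If $x(s)\le k$, then $x(t)<k+\frac12$ for all $t\ge s$.*

*Proof.* We have $|\dot x+Lx|\le d/2$, so (i) follows by variation of constants. For (ii), as long as $x<k+\frac12$ we have $q(x)\le k$. Hence

$$\dot x_i\le(\Delta k)_i+d_i(k_i-x_i)\le d_i\left(k_i+\tfrac12-x_i\right).$$

Each gap $k_i+\frac12-x_i$ decays at most exponentially, so none vanishes in finite time. ∎

## 3 Pinned profiles and lack of consensus

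Lemma 1(i) loses accuracy as time grows. Lemma 1(ii) holds forever, but it needs an integer barrier, and rounding a real profile may violate $\Delta k\le d/2$. We show that a small correction repairs the violation.

Let $V(m)$ be the largest number of nodes in a ball of radius $m$ for the graph distance, which ignores the weights. Define

$$\kappa=2+\max\left\{m\in\mathbb N:\ V(2m)\ge e^{(m-1)/(4d_{\max})}\right\}.$$

Since $V\le N$, we always have $\kappa\le3+4d_{\max}\log N$. For bounded degrees and polynomial volume growth, $\kappa$ is bounded independently of $N$.

**Theorem 2 (Pinning).** *Let $f\in\mathbb R^N$ satisfy $\Delta f\le\frac14$. There is a vector $\rho\ge0$ with*

$$\langle\rho\rangle\le\langle d\rangle+\tfrac32,\qquad \max_i\rho_i\le\kappa,$$

*such that every solution with $x(s)\le f$ satisfies $x(t)\le f+\rho$ for all $t\ge s$. Symmetrically, if $\Delta f\ge-\frac14$, there is such a vector for which $x(s)\ge f$ implies $x(t)\ge f-\rho$ for all $t\ge s$.*

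*Proof.* It suffices to prove the first statement. Start from $k=\lceil f\rceil$. While some node has $(\Delta k)_i>d_i/2$, choose one such node and raise $k_i$ by one. Write $g=k-f\ge0$.

*The mean bound.* By integrality, a node about to be raised has $(\Delta k)_i\ge(d_i+1)/2$. The raise changes $\mathcal E(g)$ by

$$d_i-2(\Delta g)_i\le d_i-(d_i+1)+\tfrac12=-\tfrac12 .$$

Initially $0\le g<1$, so $\mathcal E(g)\le\frac12\sum_id_i$. The procedure therefore stops after at most $\sum_id_i$ raises. From now on, $k$ and $g$ denote the final vectors. Lemma 1(ii) applies to $k$, and $\rho=g+\frac12$ has the required mean.

*The uniform bound.* Let $\mathcal S$ be any set of nodes that were each raised at least once. Just after its last raise, a node $i\in\mathcal S$ has $(\Delta k)_i\ge(1-d_i)/2$. Afterwards this quantity never decreases. It gains at least $a_{ij}$ from each $j\in\mathcal S$ whose last raise comes later. Every edge inside $\mathcal S$ thus contributes to one of its endpoints, and

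$$\sum_{i\in\mathcal S}(\Delta k)_i\ge\frac{|\mathcal S|}2-\frac12\sum_{i\in\mathcal S,\,j\notin\mathcal S}a_{ij}.$$

On the other hand,

$$\sum_{i\in\mathcal S}(\Delta k)_i\le\frac{|\mathcal S|}4+\sum_{i\in\mathcal S}(\Delta g)_i=\frac{|\mathcal S|}4+\sum_{i\in\mathcal S,\,j\notin\mathcal S}a_{ij}(g_j-g_i).$$

Consequently,

$$|\mathcal S|\le4\sum_{i\in\mathcal S,\,j\notin\mathcal S}a_{ij}\left(\tfrac12-g_i+g_j\right).\tag{4}$$

Let $o$ maximize $g$, and put $m_0=\lfloor g_o\rfloor$. We may assume $m_0\ge1$. Define

$$u_i=g_i-\tfrac12\operatorname{dist}(o,i),\qquad \mathcal S_m=\{i:u_i\ge m\}.$$

For $m\ge1$, every node of $\mathcal S_m$ has been raised, so (4) applies. On an edge with $i\in\mathcal S_m$ and $j\notin\mathcal S_m$, we have $\frac12-g_i+g_j\le1-u_i+u_j$. The last quantity is less than one, and it is negative if $i\in\mathcal S_{m+1}$. Hence

$$|\mathcal S_m|\le4d_{\max}\big(|\mathcal S_m|-|\mathcal S_{m+1}|\big),$$

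which gives $|\mathcal S_{m+1}|\le e^{-1/(4d_{\max})}|\mathcal S_m|$.

Now $o\in\mathcal S_{m_0}$, while $\mathcal S_1$ lies in the ball of radius $2m_0$ around $o$. Therefore $V(2m_0)\ge e^{(m_0-1)/(4d_{\max})}$. It follows that $m_0\le\kappa-2$, and so $\rho\le\kappa$. ∎

**Remark 1 (Worst-case disagreement).** Let $\lambda_*$ be the spectral gap, and scale a corresponding eigenvector $f$ so that $\|f\|_\infty=1/(4\lambda_*)$. Both parts of Theorem 2 apply. Every solution starting from $f$ thus has $\max_ix_i-\min_ix_i\ge1/(4\lambda_*)-2\kappa$ forever. This extends the order of the path example in [1] to every graph in our class with $1/\lambda_*\gg\kappa$.

Random profiles need not satisfy the hypothesis of Theorem 2, so we replace them by envelopes. We use the bound $1/12$ so that three envelopes can be added.

**Lemma 3 (Envelopes).** *For every $h\in\mathbb R^N$ there is a smallest vector $Uh\ge h$ with $\Delta Uh\le\frac1{12}$. It satisfies $(\Delta Uh)_i=\frac1{12}$ wherever $(Uh)_i>h_i$, and*

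$$\|Uh-h\|_1\le3\,\mathcal E(h).$$

*Proof.* Large constants are admissible. The constraint reads $d_if_i\ge\sum_ja_{ij}f_j-\frac1{12}$, so the infimum of all admissible vectors is admissible. If both inequalities were strict at a node, that component could be lowered. Hence $w=Uh-h\ge0$ satisfies

$$\tfrac1{12}\|w\|_1=w^\top\Delta(w+h)\le-\mathcal E(w)+\sqrt{\mathcal E(w)\mathcal E(h)}\le\tfrac14\mathcal E(h).\qquad∎$$

## 4 Disagreement from random initial opinions

Let $\gamma$ be a standard Gaussian vector in $\mathbb R^N$. We take

$$x_i(0)=\mu+K\varphi(\gamma_i),\tag{5}$$

where $\mu\in\mathbb R$ and $K>0$. The function $\varphi$ is nondecreasing, nonconstant and 1-Lipschitz, with $\mathbb E\varphi(\gamma_i)=0$. This covers Gaussian laws, uniform laws, and all laws on a bounded interval whose density is bounded away from zero.

We measure the distance from consensus by

$$\operatorname{dis}(x)=\min_{\alpha\in\mathbb R}\langle|x-\alpha|\rangle .$$

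Define

$$J(t)=\frac{t^2}{K^2p(t)}.$$

This function increases from $0$ to $\infty$, and (2) says that $J(T)=1$. The quantity

$$n=Np(T)=NT^2/K^2$$

is the effective number of modes that survive linear averaging until time $T$. We also fix $D\ge1$ with $\langle d^2\rangle\le D^2$.

Our estimates hold on Borel sets of initial conditions, for all solutions at once. Lower and upper bounds on the probability of a statement about solutions refer to such sets.

We use three standard Gaussian facts. The first two can be found in [12].

- **(G1)** If $\Psi$ is $\sigma$-Lipschitz, then $\operatorname{Var}\Psi(\gamma)\le\sigma^2$ and $\mathbb P(\Psi(\gamma)\ge\mathbb E\Psi(\gamma)+s)\le e^{-s^2/(2\sigma^2)}$ for $s\ge0$.
- **(G2)** For a closed set $\mathcal A$, $\;\mathbb P(\gamma\in\mathcal A)\,\mathbb P(\operatorname{dist}(\gamma,\mathcal A)>s)\le e^{-s^2/4}$.
- **(G3)** Let $b$ be a random vector with finitely many values, independent of $\gamma$, and let $b'$ be an independent copy. Then $\mathbb P(\gamma+b\in\mathcal A)^2\le\mathbb P(\gamma\in\mathcal A)\,\mathbb Ee^{b\cdot b'}$.

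The third is the Cauchy–Schwarz inequality, applied to the density of $\gamma+b$ with respect to the law of $\gamma$.

### 4.1 Upper bound on general graphs

**Theorem 4 (Upper bound).** *With probability at least $1-e^{-n/2}$, every solution starting from (5) satisfies*

$$\frac1N\sum_i\sup_{t\ge T}|x_i(t)-\mu|\le16D^2T+5D .$$

*Proof.* Put

$$h(\gamma)=KP_T\varphi(\gamma),\qquad r=\frac12\int_0^TP_sd\;\mathrm ds,\qquad F(\gamma)=U\big(|h(\gamma)|+r\big).$$

By Lemma 1(i),

$$|x(T)-\mu-h|\le r,\tag{6}$$

so $|x(T)-\mu|\le F$.

We have $\langle r\rangle\le DT/2$. The spectral theorem and the inequality $(1-e^{-s})^2\le s$ give $\mathcal E(r)\le ND^2T/4$. Let $Q=K\|P_{T/2}\varphi(\gamma)\|/\sqrt N$. Then $\langle|h|\rangle\le Q$, and (3) gives $\mathcal E(h)\le NQ^2/(eT)$. By Lemma 3,

$$\langle F\rangle\le Q+3Q^2/T+2D^2T.$$

Independence gives $\mathbb EQ^2\le K^2p(T)=T^2$. For later use, we record the consequence

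$$\mathbb E\langle F\rangle\le6D^2T.\tag{7}$$

The function $Q$ is $K/\sqrt N$-Lipschitz in $\gamma$. By (G1), $Q\le2T$ with probability at least $1-e^{-n/2}$, and then $\langle F\rangle\le16D^2T$. Apply Theorem 2 to $\mu+F$ and to $\mu-F$. The means of the two correction vectors add up to at most $2D+3\le5D$. ∎

### 4.2 Matching lower bound on heat-regular graphs

We call the graph *heat-regular* with constant $\Lambda$ if

$$\Big(\frac1N\sum_ip_t(i,i)^2\Big)^{1/2}\le\Lambda\,p(2t)\qquad\text{for all }t\ge T.\tag{R}$$

The condition says that return probabilities decay at most polynomially, and that their sum is not carried by a negligible fraction of the nodes. It implies $\Lambda\ge1$ and

$$p(t)\le\Lambda p(2t),\qquad J(2t)\le4\Lambda J(t)\qquad(t\ge T).\tag{8}$$

On a vertex-transitive graph, (R) is equivalent to (8).

From now on, $c$ and $C$ denote positive constants that depend only on $D$, $\Lambda$ and $\varphi$. Their values may change between occurrences. The following is the main result.

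**Theorem 5 (Law of typical disagreement).** *Assume (R) and $C\le T\le cK$. With probability at least $1-Ce^{-cn}$, there are sets $\mathcal I^+,\mathcal I^-\subset\mathcal I$, each with at least $cN$ elements, such that every solution starting from (5) satisfies, for all $t\ge T$,*

$$x_i(t)\ge\mu+T\quad(i\in\mathcal I^+),\qquad x_i(t)\le\mu-T\quad(i\in\mathcal I^-),$$

*and*

$$cT\le\operatorname{dis}(x(t))\le CT .$$

The difficulty is that the error $r$ in (6) has the same order as the signal $h$, and could conceivably cancel it. We therefore look for fluctuations that are both higher than $r$ and wide enough to be pinned.

Let $Z(\gamma)$ be the largest vector with

$$Z\le h(\gamma)-r,\qquad \Delta Z\ge-\tfrac16 .$$

It exists by the argument of Lemma 3, and (6) gives $x(T)\ge\mu+Z$. The map $h\mapsto Z$ is monotone and commutes with the addition of constants, so it is 1-Lipschitz for $\|\cdot\|_\infty$. The proof of Theorem 5 rests on the next lemma.

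**Lemma 6 (Pinned fluctuations occur).** *Assume (R) and $T\le\ell\le cK$. Then*

$$\frac1N\sum_i\mathbb P(Z_i\ge3\ell)\ge e^{-CJ(\ell)},\tag{9}$$

$$\mathbb P\big(\max_iZ_i\ge3\ell\big)\ge\frac1{4\,(1+e^{CJ(\ell)}/n)}.\tag{10}$$

*Proof.* Let $M\ge1$ be a constant, to be fixed in Step 3. Set

$$H=M\ell,\qquad\theta=M^2\ell,\qquad p_0=\tfrac12p(2\theta).$$

*Step 1: many pairs of nodes are close at time scale $\theta$.* Let

$$\mathcal R=\{(o,i):p_\theta(o,i)\ge p_0\}.$$

The sum of $p_\theta(o,i)^2$ over all pairs is $2Np_0$. The pairs outside $\mathcal R$ contribute at most $Np_0$. Moreover, $2p_\theta(o,i)\le p_\theta(o,o)+p_\theta(i,i)$, so (R) gives

$$\sum_{o,i}p_\theta(o,i)^3\le\sum_op_\theta(o,o)\,p_{2\theta}(o,o)\le4\Lambda^2Np_0^2 .$$

By Hölder's inequality, $Np_0\le|\mathcal R|^{1/3}(4\Lambda^2Np_0^2)^{2/3}$. Thus $|\mathcal R|\ge N/(16\Lambda^4p_0)$.

Choose $(o,i)$ uniformly in $\mathcal R$, independently of $\gamma$. Each row and each column of $\mathcal R$ contains at most $1/p_0$ pairs. Hence, for all nodes $j,j'$,

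$$\mathbb P(o=j),\ \mathbb P(i=j)\le\frac{16\Lambda^4}N,\qquad \mathbb P(o=j,\,i=j')\le\frac{16\Lambda^4p_0}N.\tag{11}$$

*Step 2: planting a bump.* For each node $o$, define

$$g^o_j=H\min\{1,\;p_\theta(o,j)/p_0\}.$$

Then $g^o_i=H$ whenever $(o,i)\in\mathcal R$. By (3) and (8),

$$\frac{p_0}N\sum_o\mathcal E(g^o)\le\frac{H^2}{Np_0}\sum_o\mathcal E(P_\theta\mathbf e_o)\le\frac{H^2p(\theta)}{e\,\theta p_0}\le\Lambda\ell.\tag{12}$$

The function $\psi(s)=\mathbb E\varphi(\gamma_1+s)$ is smooth, vanishes at zero and has a positive derivative. Let $c_0=\min_{[0,1]}\psi'$. We choose the constant in the hypothesis $\ell\le cK$ so that $H\le c_0K$. There are then vectors $b^o$ with

$$K\psi(b^o)=g^o,\qquad 0\le b^o\le\frac{g^o}{c_0K}.$$

In particular,

$$b^o_j\le\frac{H}{c_0K}\,\frac{p_\theta(o,j)}{p_0},\qquad (b_j^o)^2\le\Big(\frac H{c_0K}\Big)^2\frac{p_\theta(o,j)}{p_0}.\tag{13}$$

The effect of this shift is $h(\gamma+b^o)=h(\gamma)+v^o$, where

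$$v^o=P_Tg^o+KP_T\zeta^o,\qquad \zeta^o=\varphi(\gamma+b^o)-\varphi(\gamma)-\psi(b^o).$$

For fixed $o$, the components of $\zeta^o$ are independent and centred, with variances at most $(b^o_j)^2$. By (13) and $H\le c_0K$,

$$\frac{p_0}N\sum_o\mathbb E\|KP_{T/2}\zeta^o\|^2\le\frac{K^2}N\sum_{o,j}p_\theta(o,j)\,p_T(j,j)=T^2 .$$

Together with (3), (12) and $T\le\ell$, this yields

$$\frac{p_0}N\sum_o\mathbb E\,\mathcal E(v^o)\le3\Lambda\ell,\qquad \frac{p_0}N\sum_o\mathbb E\|v^o-g^o\|^2\le4\Lambda\ell^2.\tag{14}$$

*Step 3: the bump is pinned.* Let $w^o=U(-v^o)+v^o\ge0$. By Lemma 3, $\|w^o\|_1\le3\mathcal E(v^o)$. The vector $-F(\gamma)-U(-v^o)$ lies below $h(\gamma+b^o)-r$, and its image under $\Delta$ is at least $-\frac16$. Therefore

$$Z_i(\gamma+b^o)\ge H-\big(F_i(\gamma)+|v_i^o-g_i^o|+w_i^o\big).$$

Take expectations over $\gamma$ and the random pair $(o,i)$. By (7), (11) and (14),

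$$\mathbb EF_i\le96\Lambda^4D^2\ell,\qquad \mathbb E|v_i^o-g_i^o|^2\le64\Lambda^5\ell^2,\qquad \mathbb Ew^o_i\le144\Lambda^5\ell .$$

The sum in parentheses is thus nonnegative with mean at most $C_1\ell$. The constant $C_1$ depends on $D$ and $\Lambda$, but not on $M$. Fix $M=2C_1+3$. Markov's inequality gives

$$\mathbb P\big(Z_i(\gamma+b^o)\ge3\ell\big)\ge\tfrac12.\tag{15}$$

*Step 4: removing the shift.* Since $M$ is now a constant, (8) gives $p_0\ge c\,p(\ell)$. By (13), for every $o$,

$$\|b^o\|^2\le\frac{H^2}{c_0^2K^2p_0}\le CJ(\ell).$$

Apply (G3) for each fixed pair $(o,i)$, and average over the pairs. Jensen's inequality, (15) and (11) give

$$\frac14\le e^{CJ(\ell)}\,\frac{16\Lambda^4}N\sum_j\mathbb P(Z_j\ge3\ell).$$

Since $J(\ell)\ge1$, this proves (9).

For (10), let $o'$ be an independent copy of $o$. By (11) and (13), each component of $\mathbb Eb^o$ is at most $CH/(KNp_0)$. Since $Np(\ell)=N\ell^2/(K^2J(\ell))\ge n/J(\ell)$, we obtain

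$$\|\mathbb Eb^o\|^2\le\frac{CJ(\ell)}{Np(\ell)}\le\frac{CJ(\ell)^2}n .$$

We have $0\le b^o\cdot b^{o'}\le CJ(\ell)$, and $e^s\le1+se^s$. After enlarging $C$ in the last step,

$$\mathbb Ee^{b^o\cdot b^{o'}}\le1+e^{CJ(\ell)}\|\mathbb Eb^o\|^2\le1+e^{CJ(\ell)}/n .$$

Now (10) follows from (15) and (G3), applied with the random shift $b^o$. ∎

*Proof of Theorem 5.* Apply (9) with $\ell=T$, and call its right-hand side $2\delta$. This is a constant because $J(T)=1$. Let $\mathcal A$ be the closed set of those $\gamma$ for which $Z_i(\gamma)\ge3T$ at no fewer than $\delta N$ nodes. Then $\mathbb P(\gamma\in\mathcal A)\ge\delta$.

Put $\varepsilon=\delta/8$. By (G2), with probability at least $1-\delta^{-1}e^{-\varepsilon^2n/4}$, there is $\gamma'\in\mathcal A$ with $\|\gamma-\gamma'\|\le\varepsilon\sqrt n$. Let $y=h(\gamma)-h(\gamma')$. Since $K\sqrt n=T\sqrt N$, we have

$$\|y\|_1\le\varepsilon NT,\qquad\mathcal E(y)\le\varepsilon^2NT/e .$$

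Lemma 3 then gives $\langle U|y|\rangle\le2\varepsilon T$.

The vector $f=Z(\gamma')-U|y|$ satisfies $\Delta f\ge-\frac14$ and $f\le h(\gamma)-r$. By (6) and Theorem 2, every solution obeys

$$x(t)\ge\mu+Z(\gamma')-U|y|-\rho\qquad(t\ge T),$$

where $\rho\ge0$ does not depend on the solution and $\langle\rho\rangle\le D+2$.

At most $\delta N/4$ nodes have $(U|y|)_i>T$. If $T\ge4(D+2)/\delta$, at most $\delta N/4$ nodes have $\rho_i>T$. This leaves at least $\delta N/2$ nodes with $x_i(t)\ge\mu+T$ for all $t\ge T$. They form $\mathcal I^+$.

The same argument, applied to $-x$ and to the function $s\mapsto-\varphi(-s)$, gives $\mathcal I^-$. The two sets force $\operatorname{dis}(x(t))\ge cT$. The upper bound follows from Theorem 4. ∎

## 5 Extreme opinions

Estimates for individual nodes need a uniform version of (R):

$$\max_ip_t(i,i)\le\Lambda\,p(2t)\qquad\text{for all }t\ge T.\tag{R$_\infty$}$$

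**Theorem 7 (Tails and range).** *Assume* (R$_\infty$)*, $d_{\max}\le D$ and $T\ge\kappa$. Consider the solutions starting from (5).*

*(i) For every node $i$ and every $\ell\ge T$,*

$$\mathbb P\big(\text{some solution has }|x_i(t)-\mu|\ge\ell\text{ at some }t\ge\ell\big)\le Ce^{-cJ(\ell)}.$$

*(ii) For a uniformly chosen node $i$ and $T\le\ell\le cK$,*

$$\mathbb P\big(\text{every solution has }x_i(t)\ge\mu+\ell\text{ for all }t\ge T\big)\ge e^{-CJ(\ell)}.$$

*(iii) Fix $\eta>0$, and define $T_*$ by $J(T_*)=\log N$. Suppose that $n\ge N^\eta$ and $T_*\le K$. With probability tending to one as $N\to\infty$, every solution satisfies*

$$cT_*\le\max_ix_i(t)-\min_ix_i(t)\le CT_*\qquad\text{for all }t\ge CT_* .$$

*In (iii), the constants may also depend on $\eta$.*

The lower bounds will follow from Lemma 6. For the upper bounds we need a pointwise estimate of the envelope.

**Lemma 8.** *Assume* (R$_\infty$)*. Let $s\ge T$ and $y=KP_s\varphi(\gamma)$. For every $i$,*

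$$\mathbb P\big((U|y|)_i\ge2s\big)\le Ce^{-J(s)/(8\Lambda)}.$$

*Proof.* Let $\sigma^2=\Lambda K^2p(s)=\Lambda s^2/J(s)$. The variables $y_j$ and $s(\Delta y)_j$ are centred Lipschitz functions of $\gamma$. Their squared Lipschitz constants are at most $K^2(P_{2s})_{jj}$ and $K^2(s^2L^2P_{2s})_{jj}$, respectively. Since $z^2e^{-z}\le1$ for $z\ge0$, both are at most $K^2p_s(j,j)\le\sigma^2$. By (G1), each such variable $\xi$ satisfies

$$\mathbb E(2|\xi|-z)_+\le C\sigma e^{-z^2/(8\sigma^2)}\qquad(z\ge0).\tag{16}$$

Fix $\gamma$. Let $X$ be the random walk with generator $\Delta$ started at $i$, and let $\mathrm E$ denote expectation over the walk. The set $\{U|y|=|y|\}$ is nonempty, because the components of $\Delta U|y|$ sum to zero. Let $\tau$ be its hitting time. Lemma 3 and Dynkin's formula give

$$(U|y|)_i=\mathrm E\big[\,|y(X_\tau)|-\tau/12\,\big].$$

For integers $m\ge0$, put

$$Y_m=|y(X_{(m+1)s})|+\int_{ms}^{(m+1)s}|\Delta y(X_t)|\,\mathrm dt .$$

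On the event $ms\le\tau<(m+1)s$, Dynkin's formula between $\tau$ and $(m+1)s$ gives $|y(X_\tau)|\le\mathrm E[Y_m\mid\mathcal F_\tau]$, where $\mathcal F_\tau$ is the history of the walk up to $\tau$. Therefore

$$\big((U|y|)_i-s\big)_+\le\sum_{m\ge0}\mathrm E\,(Y_m-s-ms/12)_+ .$$

The right-hand side no longer involves $\tau$, so we can fix the path of the walk and average over $\gamma$ first. For a fixed path, $Y_m$ is a convex combination of variables $2|\xi|$ as in (16). By Jensen's inequality,

$$\mathbb E\big((U|y|)_i-s\big)_+\le C\sigma\sum_{m\ge0}e^{-(s+ms/12)^2/(8\sigma^2)}\le C\sigma\Big(1+\frac\sigma s\Big)e^{-s^2/(8\sigma^2)}.$$

Since $\sigma\le\sqrt\Lambda\,s$, Markov's inequality completes the proof. ∎

*Proof of Theorem 7.* (i) Put $s=\ell/(D+3)$. If $s<T$, then $J(\ell)$ is bounded by (8), and the claim holds for $C$ large. Otherwise, let $y$ be as in Lemma 8. Lemma 1(i) and Theorem 2 give

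$$|x(t)-\mu|\le U|y|+Ds/2+\kappa\qquad(t\ge s).$$

Since $\kappa\le s$, a deviation of $\ell$ at node $i$ requires $(U|y|)_i\ge2s$. Apply Lemma 8, and note that $J(s)\ge cJ(\ell)$ by (8).

(ii) Theorem 2 gives $x(t)\ge\mu+Z-\kappa$ for all $t\ge T$. Since $\kappa\le\ell$, the claim follows from (9).

(iii) As $p$ is nonincreasing, $J(\beta t)\ge\beta^2J(t)$ for $\beta\ge1$. The upper bound therefore follows from (i) and a union bound, with $\ell$ a large multiple of $T_*$.

For the lower bound, take $\ell=\varepsilon T_*$, so that $J(\ell)\le\varepsilon^2\log N$. By (8), $T_*/T\to\infty$ as $N\to\infty$. For a small constant $\varepsilon$ and large $N$, Lemma 6 applies and $e^{CJ(\ell)}\le n$. Thus (10) gives $\mathbb P(\max_iZ_i\ge3\ell)\ge\frac18$.

By (R$_\infty$), every $h_i$ is $\sqrt\Lambda\,T$-Lipschitz in $\gamma$, and hence so is $\max_iZ_i$. Fact (G2) yields

$$\mathbb P\big(\max_iZ_i<2\ell\big)\le8e^{-\ell^2/(4\Lambda T^2)}\longrightarrow0 .$$

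With probability tending to one, some individual therefore stays at or above $\mu+\ell$ for all $t\ge T$. By symmetry, another stays at or below $\mu-\ell$. ∎

**Remark 2 (Euclidean distance).** The distance used in [1] is, after normalization, $\min_\alpha\|x-\alpha\|/\sqrt N$. It dominates $\operatorname{dis}(x)$, so the lower bound of Theorem 5 applies to it. Under the assumptions of Theorem 7, integrating (i) with $J(\ell)\ge\ell^2/T^2$ shows that its upper limit as $t\to\infty$ has second moment at most $CT^2$.

## 6 The law on special graphs

In this section, $\asymp$ denotes equality up to constant factors, and constants may depend on the dimension $\nu$.

**Example 1 (Paths and grids).** The path on $m$ nodes has eigenvalues $4\sin^2(\pi j/2m)$ for $0\le j<m$. Its normalized eigenvectors are cosines bounded by $\sqrt{2/m}$. The heat kernel of the grid $\{1,\dots,m\}^\nu$ is a product of heat kernels of paths. With $N=m^\nu$, it follows that

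$$\max_ip_t(i,i)\asymp p(t)\asymp t^{-\nu/2}+\frac1N\qquad(t\ge1).\tag{17}$$

Thus (R$_\infty$) holds when $T\ge1$, and $\kappa$ is bounded. For $C\le K\le N^{(\nu+4)/(2\nu)}$, equation (2) gives

$$T\asymp K^{4/(\nu+4)},\qquad n\asymp NK^{-2\nu/(\nu+4)}.$$

By Theorem 5, with probability at least $1-Ce^{-cn}$,

$$\operatorname{dis}(x(t))\asymp K^{4/(\nu+4)}\qquad\text{for all }t\ge T.$$

The exponent is $4/5$ on the path, $2/3$ on the square grid and $4/7$ on the cubic grid.

For $T\le\ell\le\min\{cK,N^{2/\nu}\}$, parts (i) and (ii) of Theorem 7 apply with $J(\ell)\asymp\ell^{2+\nu/2}/K^2$. In this range the tails are lighter than Gaussian, even if the initial opinions are Gaussian.

Finally, suppose that $C(\log N)^{2/\nu}\le K\le N^{(\nu+4)/(2\nu)-\eta}$ for a fixed $\eta>0$. By part (iii), with probability tending to one, the range of the opinions is eventually of order $(K^2\log N)^{2/(\nu+4)}$.

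**Example 2 (Irregular spatial networks).** Add arbitrary edges with integer weights to the grid, subject to

$$\langle d^2\rangle\le D^2,\qquad\frac1N\sum_{i,j}a_{ij}\|i-j\|^2\le B .$$

We claim that (17) still holds, with constants that also depend on $B$.

A normalized product-of-cosines eigenvector $\phi$ of the grid, with eigenvalue $\lambda$, satisfies $|\phi_i-\phi_j|^2\le C\lambda\|i-j\|^2/N$. On the new graph, therefore, $\mathcal E(\phi)\le CB\lambda$. Jensen's inequality gives $\phi^\top P_t\phi\ge e^{-CB\lambda t}$. Summing over this basis proves the lower bound on $p(t)$.

For the upper bound, use $\|f\|^2\le s\,\mathcal E(f)+f^\top P_sf$ on the grid. Together with (17), it gives

$$\|f\|^2\le s\,\mathcal E(f)+C\big(s^{-\nu/2}+1/N\big)\|f\|_1^2\qquad(s>0).$$

Adding edges increases $\mathcal E$, so this inequality also holds on the new graph. Following Nash's classical argument, apply it to $f=P_{t/2}\mathbf e_i$ and optimize over $s$. The function $u(t)=p_t(i,i)$ then satisfies $\dot u\le-cu^{1+2/\nu}$ as long as $u\ge C/N$. This proves the claim.

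The law $\operatorname{dis}(x(t))\asymp K^{4/(\nu+4)}$ therefore holds on these networks in the same range as in Example 1, without any symmetry or periodicity.

**Example 3 (Complete graph).** Here $n=1+(N-1)e^{-NT}$ is close to one for $T\ge1$, and the lower bound of Theorem 5 is vacuous. This agrees with the convergence to consensus proved in [1].

## 7 Conclusion

On sparse heat-regular graphs with many slow modes, quantized behaviours produce lasting disagreement from all but an exponentially unlikely set of initial opinions. When $1\ll T\ll K$, the size of this disagreement is given by the spectral equation (2), and a fixed fraction of the population lies on each side of the mean. The mechanism is that profiles with a small Laplacian are pinned, which holds on every undirected graph with integer weights.

Several questions remain open. We have determined orders of magnitude, but not sharp constants or a limiting distribution. The lower bound does not cover the regime in which only a bounded number of modes survive until time $T$. We have not verified (R) for the random geometric graphs simulated in [1]. Finally, the proof of Theorem 2 uses both the symmetry and the integrality of the weights, so directed graphs and incommensurable weights need other arguments.
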